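\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cR}{\mathsf{R}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\TR}{T^{*}\R}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Vect}{\mathbf{Vect}}
\newcommand{\Fam}[1]{\mathsf{Fam}(#1^{\mathrm{op}})}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\chad}{\mathsf{CHAD}}
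\newcommand{\id}{\mathrm{id}}
\newcommand{\ex}{\operatorname{ex}}

\title{Backpropagation through Continuous Probability\\ and Effect Handlers with Arbitrary Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend reverse-mode Combinatory Homomorphic Automatic Differentiation (CHAD) to a total higher-order language with continuous distributions, nested expectations, and user-defined handlers for operations with arbitrary input and output types. Simm, Lucatelli Nunes and V\'ak\'ar treated first-order programs with finite distributions and finite discrete outputs, and left continuous probability open.

We prove correctness for programs with real inputs and outputs, in a language with differentiable primitives and no branching on differentiated values. The remaining analytic hypothesis is that the integrals used by the program can be differentiated under the integral sign. We show that it holds automatically for finitely supported measures. It also holds when the primitives and densities satisfy measurability and growth conditions and no sample is converted into an iteration count. Under further continuity and approximation assumptions, running the generated code with finite sums converges to the true gradient.

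Two impossibility theorems explain why the semantics has to change. A finite measure on $\R$ with all moments admits correct differentiation by a strong monad on $\Fam{\Vect}$ only if it is finitely supported. Moreover, no monad fibred over sets can both satisfy the put--get law and correctly run computations with real-valued state.
\end{abstract}

\section{Introduction}

Many objectives in statistics and control are expectations over continuous noise, and the programs that compute them often keep real-valued state. Their gradients are needed with respect to many parameters at once, which calls for reverse-mode automatic differentiation (AD).

CHAD obtains reverse-mode AD by interpreting a program in a category of families of cotangent spaces, usually $\Fam{\Vect}$. A program becomes a function that returns a value together with a linear backpropagator. The method covers pure languages with functions, inductive types and coinductive types \citep{VS22,LV23}, and first-order iteration \citep{LPV25}.

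\citet[Theorem~4.1]{SLV26} prove CHAD correct for a first-order language with finitely supported distributions. Their Appendix~H extends this to algebraic operations with finite discrete output types, provided that suitable lifts of the monad, the operations and a fixed handler are supplied. They leave continuous probability open, observing that the relevant construction may fail to be fibred over sets. They also exhibit such a failure for operations with differentiable outputs. The later account of \citet{LN26} still lists continuous probability and more general combinations of effects as unfinished.

This paper treats continuous distributions and arbitrary outputs together, at higher order. The lifts are constructed, and the handlers are written by the programmer.

\subsection{Motivating example: writing to a noisy register}
\label{sec:example}

A program writes a parameter $\theta$ to a register, reads a value $x$ back, and returns a loss $\ell(x)$. A handler models the hardware by adding standard Gaussian noise to every write. With $\nu$ the law of the noise, the objective is
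\[
J(\theta)=\int \ell(\theta+u)\,\nu(du).
\]
Two difficulties arise. The read operation returns a real number, so its continuation must pass a cotangent back to the handler. In addition, the gradient depends on the behaviour of that continuation at infinitely many points.

\subsection{Contributions and Outline}

First, we identify a piece of structure, an \emph{integrator}, that allows cotangents to be integrated, and we give a category with an integrator for every measure. From it we construct a distribution monad that is fibred over sets. We also construct free monads for operations with arbitrary outputs (Section~\ref{sec:monads}).

Second, we use these constructions to extend the CHAD transformation (Section~\ref{sec:syntax}). Handlers may have any result type and may resume any number of times. Distributions may range over functions or effectful computations, and expectations may be nested inside nonlinear primitives.

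Third, we prove correctness (Theorem~\ref{th:main}) for programs whose integrals obey the Leibniz rule. We discharge this hypothesis for finitely supported measures, and for all programs built from \emph{tame} primitives and kernels (Definition~\ref{def:tame}). Tame kernels include Gaussian and Poisson families. For continuous tame primitives and kernels, Theorem~\ref{th:finite} shows that suitable finite approximations of the measures give convergent gradients.

Finally, we prove that infinite support is impossible in $\Fam{\Vect}$ for finite measures on $\R$ with all moments. We also prove that fibredness is incompatible with correctly run real-valued state satisfying the put--get law (Section~\ref{sec:limits}).

The language has structural recursion but no general recursion. It can branch on samples that are not differentiated, but not on differentiated reals. We make no claim about running time.

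\section{Monads for Distributions and Effects}
\label{sec:monads}

\subsection{Integration of cotangents}

All measures are nonnegative and complete. A measure is \emph{finitely supported} if it is a finite combination of point masses. We write $\iota_u$ for coproduct injections and $[b_u]_u$ for copairings. Finite biproducts are written $\oplus$, with projections $\pi_i$ and tuplings $\tup{b,c}$. Juxtaposition of linear maps denotes composition.

\begin{definition}
A \emph{cotangent category} is a locally small, additive, $\R$-linear category $\A$ with chosen small coproducts and an object $\cR$ such that $r\mapsto r\cdot\id$ is a bijection $\R\to\A(\cR,\cR)$. For a set $U$, put $\cL U=\coprod_{u\in U}\cR$. A morphism $w:\cR\to\cL U$ acts linearly on functions $g:U\to\R$ by
\[
w(g):=[g(u)]_u\,w\in\R .
\]
An \emph{integrator} for a measure $\nu$ on $U$ is a morphism $j_\nu:\cR\to\cL U$ such that $j_\nu(g)=\int g\,d\nu$ for every integrable $g$.
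\end{definition}

Given an integrator, a family of cotangents $b_u:\cR\to A$ has the integral $[b_u]_u\,j_\nu$. Every morphism out of $A$ commutes with this operation.

\begin{lemma}\label{lem:integrators}
The cotangent category $\Vect$, with $\cR=\R$, has an integrator for every finitely supported measure. There is a cotangent category with an integrator for every measure.
\end{lemma}

\begin{proof}
For $\nu=\sum_i c_i\delta_{u_i}$, take $j_\nu=\sum_i c_i\iota_{u_i}$.

For the second claim, take as objects the algebraic duals $V^*$, each labelled by its vector space $V$. The morphisms $V^*\to W^*$ are the transposes of linear maps $W\to V$. Transposition is injective, so this category is isomorphic to $\Vect^{\mathrm{op}}$. It is therefore additive and $\R$-linear, with coproducts $(\prod_uV_u)^*$. Put $\cR=\R^*$, so that $\cL U=(\R^U)^*$.

Extend $\int(-)\,d\nu$ from the subspace of integrable functions to a linear map $\Lambda:\R^U\to\R$, and let $j_\nu$ be its transpose. The copairing $[g(u)]_u$ is the transpose of $r\mapsto rg$. Hence $j_\nu(g)=\Lambda(g)$.
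\end{proof}

The extension $\Lambda$ uses the axiom of choice. Theorem~\ref{th:main} will show that, under its hypotheses, the computed gradient does not depend on the extension.

Fix a cotangent category and put $\F=\Fam{\A}$. An object $X$ is a set $|X|$ with an object $X_x$ of $\A$ for each point $x\in|X|$. A morphism $f:X\to Y$ sends each point $x$ to a pair $(y,b)$, where $b:Y_y\to X_x$ is its \emph{backpropagator}. We write $|f|(x)=y$. Backpropagators compose in reverse order. We put
\[
\TR=(\R,(\cR)_{r\in\R}),\qquad \Delta U=(U,(0)_{u\in U}).
\]
The terminal object is $1=\Delta\{*\}$, so a morphism $1\to X$ is determined by its point of $|X|$.

As in \citet{LV23}, $\F$ is bicartesian closed. Coproducts are disjoint unions, and $X\times Y$ has fibres $X_x\oplus Y_y$. The points of the exponential $[X,Y]$ are the morphisms $k:X\to Y$, and the fibre at $k$ is $\coprod_xY_{|k|(x)}$. Currying sends the morphism $(\gamma,x)\mapsto(y_x,\tup{c_x,e_x})$ to
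\begin{equation}\label{eq:curry}
\gamma\mapsto\bigl(x\mapsto(y_x,e_x),\ [c_x]_x\bigr).
\end{equation}
This is a natural bijection by the universal properties of biproducts and coproducts.

\subsection{A distribution monad on $\Fam{\A}$}

Let $K X=[[X,\TR],\TR]$ be the continuation monad on $\F$. Let $DU=\A(\cR,\cL U)$ be the monad on $\Set$ with unit $x\mapsto\iota_x$ and bind $(w,(v_x)_x)\mapsto[v_x]_x\,w$.

Every fibre of $[X,\TR]$ is $\cL|X|$. Thus each $w\in D|X|$ determines a point $\widehat w$ of $KX$, namely
\[
\widehat w(k)=\bigl(w(|k|),\,w\bigr).
\]
The assignment $w\mapsto\widehat w$ is injective, since $[X,\TR]$ has a point and $w$ can be read off as the backpropagator there. Define $MX$ to have points $D|X|$, with the fibre of $KX$ at $\widehat w$ as its fibre at $w$. A morphism into $KX$ factors through $MX$, uniquely, exactly when all its values have the form $\widehat w$.

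\begin{proposition}\label{prop:M}
$M$ is a strong submonad of $K$. On underlying sets, its unit and bind are those of $D$. Evaluation at the identity is an Eilenberg--Moore algebra $\kw E:M\TR\to\TR$.
\end{proposition}

\begin{proof}
The unit of $K$ sends $x$ to $k\mapsto(|k|(x),\iota_x)$, which is $\widehat{\iota_x}$.

For bind in a context, take $f:\Gamma\times X\to KY$ and a point $\gamma$ such that $|f|(\gamma,x)=\widehat{v_x}$ for all $x$. Binding $\widehat w$ with $f$ at $\gamma$ gives the point $\widehat w\circ\varphi$, where
\[
\varphi:[Y,\TR]\to[X,\TR],\qquad \varphi(k)=\lambda x.\,f(\gamma,x)(k).
\]
By \eqref{eq:curry}, the value of $\varphi$ at $k$ has underlying function $x\mapsto v_x(|k|)$, and the backpropagator is $[v_x]_x$. Put $w'=[v_x]_x\,w$. Then
\[
(\widehat w\circ\varphi)(k)=\bigl(w(x\mapsto v_x(|k|)),\,w'\bigr)=\bigl(w'(|k|),\,w'\bigr)=\widehat{w'}(k).
\]
So the unit and the bind in context both restrict to $M$, and act on points as claimed. The inclusions $MX\to KX$ are monic, so $M$ inherits the strong monad laws. Finally, $\kw E$ is the restriction of the canonical $K$-algebra on $\TR$.
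\end{proof}

A \emph{kernel} is a tuple $\kappa=(d,U,\nu,p)$, where $\nu$ is a measure on $U$ and $p:\R^d\times U\to\R$ is differentiable in its first argument. It represents the family $p(a,u)\,\nu(du)$. Given $j_\nu$, put $w_a=[p(a,u)\iota_u]_u\,j_\nu$. Define $\kw{int}_\kappa:(\TR)^d\times[\Delta U,\TR]\to\TR$ by
\begin{equation}\label{eq:int}
\kw{int}_\kappa(a,k)=\Bigl(w_a(|k|),\ \bigl\langle\,\bigl(j_\nu(|k|\cdot\partial_lp(a,-))\bigr)_{l\le d},\ w_a\,\bigr\rangle\Bigr).
\end{equation}
The first part of the backpropagator is the score contribution. The second passes a measure back to the integrand. The curried form of $\kw{int}_\kappa$ has values $\widehat{w_a}$, so it factors through a morphism
\[
\kw{sample}_\kappa:(\TR)^d\to M\Delta U .
\]

For any strong monad with an algebra $\kw E$, abbreviate
\[
\ex(m,k):=\kw E(\kw{bind}(m;\,x.\,\kw{return}(k\,x))).
\]
The monad and algebra laws give
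\begin{equation}\label{eq:ex}
\begin{gathered}
\ex(\kw{return}\,x,k)=k\,x,\qquad \kw E\,m=\ex(m,\lambda x.x),\\
\ex(\kw{bind}(m;x.s),k)=\ex(m,\lambda x.\ex(s,k)).
\end{gathered}
\end{equation}

\begin{definition}\label{def:structure}
A \emph{distribution structure} on $\F$, for given kernels and integrators, consists of a strong monad $M$, an algebra $\kw E$ on $\TR$, and morphisms $\kw{sample}_\kappa$ such that
\[
\ex(\kw{sample}_\kappa(a),k)=\kw{int}_\kappa(a,k).
\]
\end{definition}

The monad of Proposition~\ref{prop:M} gives such a structure, because there $\ex(m,k)=m(k)$. The finite atomic distribution monad of \citet{SLV26} gives another, for $\A=\Vect$ and the \emph{categorical kernels}, in which $\nu$ is counting measure on $\{1,\dots,d\}$ and $p(a,u)=\exp a_u$. In that case the required equation is their weighted-sum factorisation.

\subsection{Effect trees on $\Fam{\A}$}

We now allow an operation $\omega$ to have arbitrary input and output objects $I_\omega$ and $O_\omega$. The trees below store a backpropagator on each edge, so trees and their fibres have to be defined simultaneously. The construction follows the usual iteration for inductive-recursive definitions \citep{DS99,GNM15}.

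\begin{proposition}\label{prop:trees}
Let $X$ and $(I_\omega,O_\omega)_{\omega\in\Sigma}$ be objects of $\F$, with $\Sigma$ finite. There is an object $T=T_\Sigma X$, with morphisms $\kw{leaf}:X\to T$ and $\kw{node}_\omega:I_\omega\times[O_\omega,T]\to T$, having the following property. For all
\[
r:\Gamma\times X\to Z,\qquad h_\omega:\Gamma\times I_\omega\times[O_\omega,Z]\to Z,
\]
there is a unique $H:\Gamma\times T\to Z$ such that
\begin{equation}\label{eq:handler}
H(\gamma,\kw{leaf}\,x)=r(\gamma,x),\qquad
H(\gamma,\kw{node}_\omega(i,k))=h_\omega(\gamma,i,\lambda o.\,H(\gamma,k\,o)).
\end{equation}
\end{proposition}

\begin{proof}
We define sets $B_\alpha$, indexed by ordinals, together with a fibre $T_t$ for each $t\in B_\alpha$. Start with $B_0=\emptyset$ and take unions at limits. The set $B_{\alpha+1}$ consists of the following tagged elements.
\begin{itemize}
\item $\kw{leaf}\,x$ for $x\in|X|$, with fibre $X_x$.
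\item $\kw{node}_\omega(i,k)$, where $i\in|I_\omega|$ and $k$ assigns to each $o\in|O_\omega|$ a pair $(t_o,\beta_o)$ with $t_o\in B_\alpha$ and $\beta_o:T_{t_o}\to(O_\omega)_o$. Its fibre is $(I_\omega)_i\oplus\coprod_oT_{t_o}$.
\end{itemize}
By induction, the sets increase and the fibre of an element does not depend on the stage. Choose an infinite regular cardinal $\lambda$ larger than the cardinality of every $|O_\omega|$. Any family $(t_o)_o$ in $B_\lambda$ lies in some $B_\alpha$ with $\alpha<\lambda$, so $B_{\lambda+1}=B_\lambda$. Put $|T|=B_\lambda$. The possible $k$ are then exactly the points of $[O_\omega,T]$, and we give both constructors identity backpropagators.

The first equation in \eqref{eq:handler} fixes $H$ on leaves. To evaluate the second at a point $(\gamma,i,k)$, write $H(\gamma,t_o)=(z_o,\tup{c_o,e_o})$, with $c_o:Z_{z_o}\to\Gamma_\gamma$ and $e_o:Z_{z_o}\to T_{t_o}$. By \eqref{eq:curry}, the term $\lambda o.\,H(\gamma,k\,o)$ has value
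\begin{equation}\label{eq:resume}
k'(o)=(z_o,\ \beta_oe_o).
\end{equation}
Its backpropagators to $\gamma$ and to $k$ are $[c_o]_o$ and $[\iota_oe_o]_o$. If $h_\omega(\gamma,i,k')=(z,\tup{b_1,b_2,b_3})$, the second equation therefore says exactly that
\begin{equation}\label{eq:fold}
H(\gamma,\kw{node}_\omega(i,k))=\bigl(z,\ \tup{\,b_1+[c_o]_o\,b_3,\ \ b_2,\ \ [\iota_oe_o]_o\,b_3\,}\bigr).
\end{equation}
Each $t_o$ appears at an earlier stage than the node. Well-founded recursion thus gives exactly one solution.
\end{proof}

Bind for $T_\Sigma$ is the handler whose operation clauses rebuild the nodes, and the monad laws follow from uniqueness. The maps $\beta_o$ are part of the points of $T$, so this monad is in general not fibred over sets. Our correctness proof does not use fibredness.

\section{Syntactic categories}
\label{sec:syntax}

\subsection{Source language}

The types are
\[
\tau,\sigma::=\real\mid U\mid 0\mid 1\mid\tau\times\sigma\mid\tau+\sigma\mid\tau\to\sigma\mid\kw M\tau\mid\kw T_\Sigma\tau .
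\]
Here $U$ ranges over chosen sets, called \emph{inert types}, whose values are not differentiated. A signature $\Sigma$ is a finite list of operations $\omega:I_\omega\rightsquigarrow O_\omega$ between previously formed types. We write $\kw{nat}$ for $\kw T_{\{1\rightsquigarrow1\}}1$.

A \emph{vocabulary} specifies the inert types, some kernels over them, and two kinds of primitive.
\begin{itemize}
\item A \emph{numerical primitive} $f:\real^d\times U\to\real$ is given by a function $\R^d\times U\to\R$ that is differentiable in its first argument. Examples are arithmetic, with $U$ a singleton, and the coercion of a sample to $\real$.
\item An \emph{inert primitive} is given by any function from a finite product of inert types to an inert type, to $1+1$, or to $\N$. The last two kinds are \emph{tests} and \emph{counters}. A counter has result type $\kw{nat}$.
\end{itemize}

Terms are those of the simply typed $\lambda$-calculus with finite sums and products, extended by the primitives and by two groups of constructs. For distributions, we have $\kw{return}$ and $\kw{bind}$ at $\kw M$, together with
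\[
\kw E:\kw M\,\real\to\real,\qquad \kw{sample}_\kappa:\real^d\to\kw MU .
\]
For effects, we have $\kw{leaf}:\tau\to\kw T_\Sigma\tau$ and $\kw{node}_\omega:I_\omega\times(O_\omega\to\kw T_\Sigma\tau)\to\kw T_\Sigma\tau$, together with the deep handlers of \citet{PP13}:
\[
\frac{\Gamma\vdash t:\kw T_\Sigma\tau\qquad\Gamma,x:\tau\vdash r:\sigma\qquad\bigl(\Gamma,i:I_\omega,k:O_\omega\to\sigma\vdash h_\omega:\sigma\bigr)_{\omega\in\Sigma}}
{\Gamma\vdash\kw{handle}\ t\ \kw{with}\ \{x\mapsto r;\ \omega(i,k)\mapsto h_\omega\}:\sigma}.
\]
The type $\sigma$ is arbitrary. It can be another tree type, for forwarding operations, or a type such as $\real\to\kw M\tau$, for combining state with probability. We impose the $\beta\eta$-laws, the monad and algebra laws, and \eqref{eq:handler}. The resulting syntactic category is $\mathsf{Syn}$. A \emph{program} is a term $\theta:\real^n\vdash t:\real^m$.

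A \emph{model} is a bicartesian closed category with objects for the base types, a strong monad with an algebra on the object for $\real$, morphisms for the primitives and samplers, and tree objects with the universal property of Proposition~\ref{prop:trees}. Recursion on terms gives a structure-preserving functor from $\mathsf{Syn}$ to any model. A product of models is a model, with the componentwise interpretation.

\subsection{Interpretation of the source language in $\Set$}

We use two models in $\Set$. In both, inert types denote themselves, inert primitives denote the given functions, and $\kw T_\Sigma$ denotes well-founded trees. Also, $\kw M$ is the continuation monad with the interpretation of $\real$ as answer type, and $\kw E\,m=m(\id)$. It remains to interpret $\real$, the numerical primitives, and $\kw{sample}_\kappa(a)(k)$.

The \emph{ordinary semantics} $\sem{-}$ interprets $\real$ as $\R\cup\{\bot\}$, where $\bot$ records an undefined integral. Numerical primitives return $\bot$ if an argument is $\bot$, and are otherwise the given functions. We put
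\[
\kw{sample}_\kappa(a)(k)=\int p(a,u)\,k(u)\,\nu(du)
\]
if no $a_l$ is $\bot$, $k(u)\ne\bot$ almost everywhere, and the integrand is integrable. Otherwise the result is $\bot$.

An expectation of differentiable functions need not be differentiable. For example, the primitive $\cos(13^u\pi a)$ and the weights $2^{-u}$ on $\N$ produce a nowhere differentiable Weierstrass function. Some hypothesis is therefore needed, and we use a second semantics to state it.

For open $\Theta\subseteq\R^n$, the \emph{instrumented semantics} $\sem{-}_\Theta$ interprets $\real$ as the set of differentiable functions $\Theta\to\R$, together with $\bot$. Numerical primitives act by postcomposition and propagate $\bot$. Suppose that no $a_l$ is $\bot$ and that $k(u)\neq\bot$ almost everywhere, and put
\begin{equation}\label{eq:integrand}
\varphi_u(\theta)=p(a(\theta),u)\cdot k(u)(\theta).
\end{equation}
We define $\kw{sample}_\kappa(a)(k)$ to be $\Phi=\int\varphi_u\,\nu(du)$ if $\varphi_u(\theta)$ and $\nabla\varphi_u(\theta)$ are integrable in $u$ for each $\theta$, and $\Phi$ is differentiable with
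\begin{equation}\label{eq:leibniz}
\nabla\Phi(\theta)=\int\nabla\varphi_u(\theta)\,\nu(du)\qquad(\theta\in\Theta).
\end{equation}
In all other cases the result is $\bot$.

\begin{definition}
A program $t$ is \emph{regular on $\Theta$} if $\sem t_\Theta$, applied to the $n$ coordinate functions, has no component equal to $\bot$.
\end{definition}

Regularity says that the Leibniz rule holds for the integrals that contribute to the result. It refers only to the source program. The next condition is simpler to check, since it refers only to the vocabulary.

A \emph{scale} $\G$ is a set of nondecreasing functions $[0,\infty)\to[0,\infty)$ that contains the identity and the constants and is closed under sums, products and composition.

\begin{definition}\label{def:tame}
A vocabulary is \emph{tame} if the following hold for some scale $\G$.
\begin{enumerate}
\item[(T1)] The inert types are Borel subsets of Euclidean spaces, all primitives are Borel, and there are no counters. Each inert primitive $c$ with values in an inert type satisfies $|c(u)|\le g(|u|)$ for some $g\in\G$.
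\item[(T2)] Each numerical primitive $f(a,u)$ is $C^1$ in $a$ and satisfies $|f|+|\nabla_af|\le g(|a|+|u|)$ for some $g\in\G$.
\item[(T3)] In each kernel, $\nu$ is the completion of a $\sigma$-finite Borel measure, and $p$ is Borel and $C^1$ in $a$. Put $p^*_r(u)=\sup_{|a|\le r}(|p|+|\nabla_ap|)(a,u)$. For every $g\in\G$ there is $\bar g\in\G$ such that
\[
\int g(r+|u|)\,p_r^*(u)\,\nu(du)\le\bar g(r)\qquad(r\ge0).
\]
\end{enumerate}
\end{definition}

The scale of polynomials with nonnegative coefficients admits polynomials, sines, the sigmoid and its logarithm, and all Borel tests. It also admits the following kernels.
\begin{itemize}
\item Any finite Borel measure with all moments, taking $d=0$ and $p=1$.
\item The unit-variance Gaussian density with mean $a$. Here $p_r^*(u)\le C\exp(-\max(|u|-r,0)^2/4)$.
\item The Poisson weights $q_\lambda(u)$ with $\lambda=1+a^2$. For $\lambda\le L$, we have $q_\lambda(u)\le1$ if $u\le L$ and $q_\lambda(u)\le q_L(u)$ otherwise. Condition (T3) follows from $\partial_\lambda q_\lambda(u)=q_\lambda(u-1)-q_\lambda(u)$, since Poisson moments are polynomials in the rate.
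\end{itemize}
The scale of all nondecreasing functions admits every $C^1$ function on $\R^d$, including $\exp$. It admits kernels with $U$ compact, $\nu$ a finite Borel measure, and $p$ and $\nabla_ap$ continuous.

\subsection{CHAD code transformation}

Fix integrators and a distribution structure on $\F$. Interpret $\real$ as $\TR$ and an inert type $U$ as $\Delta U$. A numerical primitive becomes $(a,u)\mapsto(f(a,u),\nabla_af(a,u))$, and an inert primitive has zero backpropagator. By Section~\ref{sec:monads}, $\F$ is a model. We write $\chad(t)$ for the interpretation of $t$. In particular, $\chad$ respects all the source equations.

Unfolding this interpretation gives the code transformation. We write target code in mathematical notation. Unless stated otherwise, $\chad(t)(\gamma)=(y,b)$ and $\chad(s)(\gamma)=(z,c)$.
\[
\begin{array}{lll}
\text{source}&\text{value and backpropagator at }\gamma&\text{where}\\[2pt]
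x_i&(\gamma_i,\iota_i)\\
\tup{}&(*,0)\\
\tup{t,s}&((y,z),[b,c])\\
\kw{pr}_i\,t&(y_i,b\iota_i)\\
\kw{in}_i\,t&(\kw{in}_i\,y,b)\\
\kw{case}\ t\ \kw{of}\ \{\kw{in}_i\,x\mapsto s_i\}&(v,[\id,b]e)&y=\kw{in}_i\,y',\ \chad(s_i)(\gamma,y')=(v,e)\\
\lambda x.t&(x\mapsto(y_x,\pi_2b_x),[\pi_1b_x]_x)&\chad(t)(\gamma,x)=(y_x,b_x)\\
t\,s&(v,b\iota_z+ce)&y(z)=(v,e)\\
q(t)&(v,be)&q(y)=(v,e)\\
\kw{handle}\ t\ \kw{with}\ \{\dots\}&(v,[\id,b]e)&H(\gamma,y)=(v,e)
\end{array}
\]
Here $q$ is a primitive, a tree constructor or a sampler. The function $H$ is the recursion \eqref{eq:resume}--\eqref{eq:fold} for the transformed clauses. With the monad of Proposition~\ref{prop:M}, the constructs $\kw{return}\,x$, $\kw{bind}(m;x.s)$ and $\kw E\,m$ are transformed as the terms $\lambda k.\,k\,x$, $\lambda k.\,m(\lambda x.\,s\,k)$ and $m(\lambda x.x)$, and samplers use \eqref{eq:int}.

Compared with the code for a pure language, the additions are the recursion on trees and one linear constant $j_\nu$ for each measure. The code itself does not depend on $\A$.

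\section{Logical relations and correctness}

\subsection{Logical relations over worlds}

We use one logical-relations argument several times, so we state it for a general model $\mathcal C$. It is a version of the relations with covers of \citet{FS99}.

Fix a small category of \emph{worlds} with a functor to $\mathcal C$, which we leave implicit. Certain families of world morphisms $(e_l:W_l\to W)_l$ are designated as \emph{covers}. We require that, for every cover $(e_l)$ of $W$ and every world morphism $h:W'\to W$, there is a cover $(e'_i)$ of $W'$ such that each $he'_i$ factors through some $e_l$ by a world morphism. There may be no covers at all.

A \emph{predicate} $P$ on an object $X$ consists of subsets $P(W)\subseteq\mathcal C(W,X)$ with two properties. They are closed under precomposition with world morphisms. They are also \emph{local}: if $xe_l\in P(W_l)$ for all members of a cover of $W$, then $x\in P(W)$.

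Intersections, products and inverse images of predicates are predicates. So is
\[
(P\Rightarrow Q)(W)=\{f\mid \mathrm{ev}\tup{fh,x}\in Q(W')\text{ for all }h:W'\to W,\ x\in P(W')\}.
\]
To see that it is local, suppose that $f$ belongs to it on a cover $(e_l)$. Given $h$ and $x$, choose $(e_i')$ as above. Each $\mathrm{ev}\tup{fh,x}e'_i$ lies in $Q$, and $Q$ is local.

Given predicates $P_\real$ and $P_U$, define $P_\tau$ by recursion on types.
\begin{itemize}
\item $P_1$ contains everything, $P_{\tau\times\sigma}=P_\tau\times P_\sigma$, and $P_{\tau\to\sigma}=P_\tau\Rightarrow P_\sigma$.
\item $P_0$ is the least predicate. $P_{\tau+\sigma}$ is the least predicate containing the images of $P_\tau$ and $P_\sigma$ under the injections.
\item $P_{\kw M\tau}$ is the inverse image of $P_{(\tau\to\real)\to\real}$ under $m\mapsto\lambda k.\ex(m,k)$.
\item $P_{\kw T_\Sigma\tau}$ is the least predicate $Q$ containing the image of $P_\tau$ under $\kw{leaf}$ and the image of each $P_{I_\omega}\times(P_{O_\omega}\Rightarrow Q)$ under $\kw{node}_\omega$.
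\end{itemize}
The last predicate exists because $P_{O_\omega}\Rightarrow Q$ is monotone in $Q$, so its defining conditions are preserved by intersections. Contexts are treated as products.

\begin{lemma}[Fundamental lemma]\label{lem:fundamental}
Suppose that the primitives and the maps $(a,k)\mapsto\ex(\kw{sample}_\kappa(a),k)$ preserve the predicates at every world. Then every term $\Gamma\vdash t:\tau$ sends $P_\Gamma(W)$ into $P_\tau(W)$.
\end{lemma}

\begin{proof}
We use induction on terms. The cases of variables, products, application, injections and tree constructors follow from the definitions. Abstraction uses closure of $P_\Gamma$ under precomposition. For $\kw{return}$, $\kw{bind}$ and $\kw E$, the equations \eqref{eq:ex} reduce the claim to the arguments for abstraction and application. Samplers are covered by the hypothesis.

Consider an eliminator for $0$, a sum or a tree type. Let $H:\Gamma\times X\to Z$ be the morphism defined by its clauses, and let $Q$ be the inverse image of $P_\Gamma\Rightarrow P_Z$ under $x\mapsto\lambda\gamma.H(\gamma,x)$. It suffices to show $P_X\subseteq Q$. By minimality, it is enough that $Q$ be closed under the constructors.

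For injections and leaves, this is the induction hypothesis for the corresponding clause. For a node, take $i\in P_{I_\omega}(W)$, $k\in(P_{O_\omega}\Rightarrow Q)(W)$, a world morphism $h:W'\to W$, and $\gamma\in P_\Gamma(W')$. For every $h':W''\to W'$ and $o\in P_{O_\omega}(W'')$, we have $\mathrm{ev}\tup{khh',o}\in Q(W'')$. Hence
\[
H\tup{\gamma h',\mathrm{ev}\tup{khh',o}}\in P_Z(W'').
\]
This says that $\lambda o.\,H(\gamma,(kh)\,o)$ lies in $(P_{O_\omega}\Rightarrow P_Z)(W')$. The induction hypothesis for $h_\omega$, together with \eqref{eq:handler}, now gives $\kw{node}_\omega\tup{i,k}\in Q(W)$.
\end{proof}

\subsection{Correctness Theorem}

A morphism $\cR^m\to\cR^n$ of $\A$ is a real matrix, so the backpropagator of a program can be compared directly with its transposed Jacobian.

\begin{theorem}[Correctness Theorem]\label{th:main}
Let $\theta:\real^n\vdash t:\real^m$ be a program. Fix any cotangent category with integrators for the measures in its vocabulary, and any distribution structure.
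\begin{enumerate}
\item If $t$ is regular on an open set $\Theta$, then $\sem t$ is real-valued and differentiable on $\Theta$, and
\begin{equation}\label{eq:correct}
\chad(t)(\theta)=\bigl(\sem t(\theta),\ \mathrm D\sem t(\theta)^{\mathsf T}\bigr)\qquad(\theta\in\Theta).
\end{equation}
\item If all the measures are finitely supported, then $t$ is regular on $\R^n$.
\item If the vocabulary is tame, then $t$ is regular on every bounded open set. In this case $\sem t$ is $C^1$ and \eqref{eq:correct} holds on all of $\R^n$.
\end{enumerate}
\end{theorem}

The required data exist for every vocabulary, by Lemma~\ref{lem:integrators} and Proposition~\ref{prop:M}. Taking $\A=\Vect$, the finite atomic distribution monad, categorical kernels and first-order terms recovers Theorem~4.1 of \citet{SLV26} for the scalar expectation handler. Vector-valued expectations are obtained coordinatewise.

\begin{proof}[Proof of part 1]
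Take the product of the instrumented model, the ordinary model and $\F$. Use the single world $W=(1,\Theta,T^*\Theta)$, where $T^*\Theta$ has points $\Theta$ and fibres $\cR^n$. Its only morphism is the identity, and there are no covers.

A morphism from $W$ is a triple. Let $P_U$ consist of the triples of constant maps with a common value $u$. Let $P_\real$ consist of the triples $(e,f,\psi)$ such that either $e=\bot$, or
\[
f=e\qquad\text{and}\qquad\psi(\theta)=(e(\theta),\nabla e(\theta))\quad(\theta\in\Theta).
\]
Numerical primitives preserve these predicates by the chain rule. An inert primitive sends related inputs to a constant inert value, boolean or numeral. These lie in the relevant predicate, by induction on the numeral in the last case.

Now take related arguments for $\ex(\kw{sample}_\kappa(-),-)$, with instrumented components $a$ and $k$. If the instrumented result is $\bot$, there is nothing to prove. Otherwise it is a function $\Phi$ satisfying \eqref{eq:leibniz}. Then no $a_l$ is $\bot$, so the $\F$-component of the $l$th parameter at $\theta$ is $(a_l(\theta),\nabla a_l(\theta))$.

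Write the $\F$-component of the second argument at $\theta$ as $(y_\theta,c_\theta)$, with $y_\theta:U\to\R$ and $c_\theta:\cL U\to\cR^n$. Apply this argument to the constant triple at $u$. Whenever $k(u)\neq\bot$, which is almost everywhere, its ordinary component has value $k(u)(\theta)$, and
\[
y_\theta(u)=k(u)(\theta),\qquad c_\theta\,\iota_u=\nabla k(u)(\theta).
\]
The ordinary result is therefore $\Phi(\theta)$.

By Definition~\ref{def:structure} and \eqref{eq:int}, the value computed in $\F$ is $j_\nu(p(a(\theta),-)\cdot y_\theta)$. The argument of $j_\nu$ agrees almost everywhere with the integrable function $u\mapsto\varphi_u(\theta)$, so this value is also $\Phi(\theta)$. The $i$th coordinate of the backpropagator is
\begin{align*}
&\sum_l\partial_ia_l(\theta)\;j_\nu\bigl(y_\theta\cdot\partial_lp(a(\theta),-)\bigr)+\pi_i\,c_\theta\,[p(a(\theta),u)\iota_u]_u\,j_\nu\\
&\qquad=j_\nu\Bigl(u\mapsto y_\theta(u)\sum_l\partial_lp(a(\theta),u)\,\partial_ia_l(\theta)+p(a(\theta),u)\,\pi_ic_\theta\iota_u\Bigr).
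\end{align*}
By the product rule, the last function agrees almost everywhere with $u\mapsto\partial_i\varphi_u(\theta)$. It is thus integrable, and \eqref{eq:leibniz} shows that the coordinate is $\partial_i\Phi(\theta)$.

Lemma~\ref{lem:fundamental} now applies. The triple formed by the coordinate functions, the inclusion of $\Theta$, and the inclusion $T^*\Theta\to(\TR)^n$ belongs to $P_{\real^n}$. Its image under $t$ therefore belongs to $P_{\real^m}$. Regularity excludes $\bot$, so $\sem t$ equals the instrumented result on $\Theta$ and \eqref{eq:correct} holds.
\end{proof}

\begin{proof}[Proof of part 2]
Use the instrumented model for $\Theta=\R^n$, with the single world $1$ and no covers. Let $P_U$ contain all values, and let $P_\real$ contain all values other than $\bot$. The primitives preserve these predicates as in part~1. Finite sums of differentiable functions satisfy \eqref{eq:leibniz}. Lemma~\ref{lem:fundamental} gives the claim.
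\end{proof}

\begin{proof}[Proof of part 3]
Use the instrumented model for a bounded open set $\Theta$, and put $\|e\|=\sup_\Theta(|e|+|\nabla e|)$. Worlds are Borel subsets $S$ of Euclidean spaces. Their morphisms are the Borel maps with $|h(s)|\le|s|$. Covers are finite Borel partitions, which satisfy the condition on covers by taking preimages.

Let $P_U(S)$ consist of the Borel maps $x:S\to U$ with $|x(s)|\le g(|s|)$ for some $g\in\G$. Let $P_\real(S)$ consist of the families $(e_s)_{s\in S}$ of $C^1$ functions such that $(s,\theta)\mapsto(e_s(\theta),\nabla e_s(\theta))$ is Borel and $\|e_s\|\le g(|s|)$ for some $g\in\G$. Both are predicates, because members of $\G$ are nondecreasing and $\G$ is closed under finite sums.

Numerical primitives preserve the predicates by (T2) and the chain rule. Inert primitives with inert values do so by (T1). A test partitions $S$ into two Borel sets on which its result is constant, so its result lies in $P_{1+1}(S)$ by locality.

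For integration, take $a\in P_\real(S)^d$ and $k\in(P_U\Rightarrow P_\real)(S)$. Pass to the world $S\times U$ along the first projection, and apply $k$ to the second projection, which lies in $P_U(S\times U)$. This gives a Borel family of $C^1$ functions $k_{s,u}$ with $\|k_{s,u}\|\le g_1(|s|+|u|)$ for some $g_1\in\G$. Choose $g_2\in\G$ such that
\[
r:=g_2(|s|)\ \ge\ 1+|s|+\sum_l\|a_{l,s}\| .
\]
By the product rule, the integrand \eqref{eq:integrand} satisfies
\begin{equation}\label{eq:dominate}
\|\varphi_{s,u}\|\le r\,p^*_r(u)\,g_1(r+|u|).
\end{equation}
By (T3), the right-hand side has integral at most $r\,\bar g_1(r)$, which as a function of $|s|$ belongs to $\G$. Dominated convergence shows that $\Phi_s=\int\varphi_{s,u}\,\nu(du)$ is $C^1$, satisfies \eqref{eq:leibniz}, and has $\|\Phi_s\|\le r\,\bar g_1(r)$. Fubini's theorem shows that $\Phi_s(\theta)$ and $\nabla\Phi_s(\theta)$ are Borel in $(s,\theta)$. Hence $(\Phi_s)_s\in P_\real(S)$.

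The coordinate functions are bounded on $\Theta$, so they lie in $P_\real(\R^0)$. By Lemma~\ref{lem:fundamental}, the instrumented result of $t$ consists of $C^1$ functions. Part~1, applied to every open ball, gives the remaining assertions.
\end{proof}

\subsection{Evaluation with finite sums}

Replace each measure by a finitely supported one. The same code can then be evaluated in $\Fam{\Vect}$, where $j_\nu$ is a finite sum and a cotangent of a function has finitely many nonzero components. The next theorem justifies this replacement at every depth of nesting.

Call a tame vocabulary \emph{continuous} if its inert types are closed, its measures are finite on compact sets, its inert primitives are continuous, and all $f$, $\nabla_af$, $p$ and $\nabla_ap$ are jointly continuous. Here $1+1$ is discrete, so tests on discrete samples are allowed.

\begin{theorem}\label{th:finite}
Let $t$ be a program over a continuous tame vocabulary. For each kernel, let $(\nu_N)_{N\in\N}$ be finitely supported measures on $U$ that satisfy \textup{(T3)} with $\bar g$ independent of $N$. Suppose that $\int\chi\,d\nu_N\to\int\chi\,d\nu$ for every continuous compactly supported $\chi$ on $U$. Let $t_N$ be $t$ with $\nu_N$ in place of $\nu$. Then $\chad(t_N)$, evaluated in $\Fam{\Vect}$, converges locally uniformly to $(\sem t,\mathrm D\sem t^{\mathsf T})$.
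\end{theorem}

\begin{proof}
Put $\nu_\infty=\nu$, and let $\overline\N=\N\cup\{\infty\}$ be the one-point compactification. Fix a bounded open $\Theta$ and take the product, over $N\in\overline\N$, of the instrumented models that use $\nu_N$. Worlds are closed subsets of Euclidean spaces, placed in every component. Morphisms are continuous maps with $|h(s)|\le|s|$, and covers are finite partitions into closed sets.

Let $P_U(S)$ consist of the continuous maps bounded by some $g(|s|)$ with $g\in\G$, the same map being used in all components. Let $P_\real(S)$ consist of the families $(e_{N,s})$ such that $(e_{N,s}(\theta),\nabla e_{N,s}(\theta))$ is continuous on $\overline\N\times S\times\Theta$ and $\|e_{N,s}\|\le g(|s|)$ for some $g\in\G$ independent of $N$. These are predicates, by pasting continuous maps along closed sets. Primitives preserve them as in part~3 above.

For integration, \eqref{eq:dominate} now holds uniformly in $N$, giving both the Leibniz rule and the required bound. It remains to prove continuity of
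\[
(N,s,\theta)\mapsto\int(\varphi_{N,s,u},\nabla\varphi_{N,s,u})(\theta)\,\nu_N(du).
\]
Restrict $s$ to a bounded set, so that a single $r$ works in \eqref{eq:dominate}. Applying (T3) to $x\mapsto xg_1(x)$ bounds the contribution of $|u|\ge L$ by $C/L$, uniformly in $(N,s,\theta)$.

Multiply the integrand by a continuous cutoff that equals $1$ for $|u|\le L$ and $0$ for $|u|\ge L+1$. As a function of $u$ on the compact set $U_L=\{u\in U:|u|\le L+1\}$, the result depends continuously on $(N,s,\theta)$ in the supremum norm. The masses $\nu_N(U_L)$ are bounded, as one sees by integrating a larger cutoff. The assumed convergence of $\nu_N$ therefore makes the truncated integral continuous. Letting $L\to\infty$ proves continuity of the full integral.

By Lemma~\ref{lem:fundamental}, the instrumented results of $t_N$ and their gradients are jointly continuous on $\overline\N\times\Theta$. They thus converge uniformly on compact subsets of $\Theta$. The proof of Theorem~\ref{th:main}(1) identifies them with $\chad(t_N)$ for finite $N$, and with $(\sem t,\mathrm D\sem t^{\mathsf T})$ for $N=\infty$.
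\end{proof}

For example, take the polynomial scale and a parameter-free probability measure with all moments. Its empirical measures satisfy the hypotheses on $\nu_N$ almost surely. This follows from the strong law of large numbers, applied to the moments and to a countable dense set of test functions. Samples can therefore be drawn once and reused in nested expectations, and the resulting gradients are strongly consistent.

If only the outermost integral has infinite support, one sample suffices for unbiasedness. Suppose that $t=\ex(\kw{sample}_\kappa(a),\lambda u.s)$ is regular, that $\nu$ is a probability measure, and that $a$ and $s$ use only finitely supported measures. With $\delta_u$ in place of the outer $\nu$, Theorem~\ref{th:main} shows that the code returns $(\varphi_u,\nabla\varphi_u)$. By regularity, its mean over $u\sim\nu$ is $(\sem t,\nabla\sem t)$.

\section{Returning to the example}

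The register of Section~\ref{sec:example} has operations $\kw{put}:\real\rightsquigarrow1$ and $\kw{get}:1\rightsquigarrow\real$. The computation is
\[
\kw{node}_{\kw{put}}\bigl(\theta,\ \lambda\_.\,\kw{node}_{\kw{get}}(\tup{},\ \lambda x.\,\kw{leaf}\,\ell(x))\bigr).
\]
Let $\kw{noise}$ be the sampler for $\nu$. We handle the computation at type $\real\to\real$ with the clauses
\begin{align*}
y&\mapsto\lambda s.\,y,\\
\kw{get}(\_,k)&\mapsto\lambda s.\,k\,s\,s,\\
\kw{put}(a,k)&\mapsto\lambda s.\,\ex(\kw{noise},\ \lambda u.\,k\,\tup{}\,(a+u)),
\end{align*}
and apply the result to an initial state. The program denotes $J$.

In the transformed tree, the edge of the $\kw{get}$ node labelled $o$ stores the backpropagator $\beta_o=\ell'(o)$. By \eqref{eq:resume}, the handler receives the continuation
\[
k'(o)=\bigl(s\mapsto(\ell(o),0),\ [\ell'(o)]_s\bigr).
\]
Its $\kw{get}$ clause therefore produces the function $s\mapsto(\ell(s),\ell'(s))$. In the $\kw{put}$ clause, the integrand has backpropagator $[\ell'(\theta+u)]_u$ to $\theta$. Composing this with $j_\nu$ gives
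\[
j_\nu(u\mapsto\ell'(\theta+u))=\int\ell'(\theta+u)\,\nu(du)=J'(\theta).
\]
By Theorem~\ref{th:main}(3), this is valid whenever $\ell$ is written in a vocabulary that is tame for the polynomial scale. In particular, $\ell$ may itself contain handlers and expectations.

\section{Limits of finite cotangents and fibred lifts}
\label{sec:limits}

We have departed from the earlier model in two ways: by changing the cotangent category, and by using monads that are not fibred. The following results show why each change is needed. The first applies to every strong monad on $\Fam{\Vect}$ and uses only first-order programs.

\begin{theorem}\label{th:finite-only}
Let $\nu$ be a finite Borel measure on $\R$ with all moments. Interpret polynomial primitives in $\Fam{\Vect}$ by their values and transposed derivatives. The following are equivalent.
\begin{enumerate}
\item The measure $\nu$ is finitely supported.
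\item There are a strong monad $M$ on $\Fam{\Vect}$ and morphisms $s:1\to M\TR$ and $\kw E:M\TR\to\TR$ such that, for every polynomial $g$, the program
\[
\theta\vdash\kw E\bigl(\kw{bind}(s;\,x.\,\kw{return}(\theta\cdot g(x)))\bigr)
\]
has backpropagator $\int g\,d\nu$ at $\theta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Theorem~\ref{th:main}, taking $s$ to be the sampler followed by coercion to $\real$.

Conversely, $\Fam{\Vect}$ is cartesian closed and $M$ is strong, so $k\mapsto\ex(s,k)$ defines a morphism $\Psi:[\TR,\TR]\to\TR$. The displayed program denotes the composite of $\Psi$ with $\theta\mapsto\lambda x.\,\theta\cdot g(x)$. By \eqref{eq:curry}, the latter has value $x\mapsto(0,0)$ at $\theta=0$, with backpropagator $[g(x)]_x$.

This value does not depend on $g$. Let $w:\R\to\bigoplus_{x\in\R}\R$ be the backpropagator of $\Psi$ there. Then $w(g)=\int g\,d\nu$ for every polynomial $g$. Elements of a direct sum have finite support, so $w=\sum_{i=1}^qc_i\iota_{x_i}$. Taking $g(x)=\prod_i(x-x_i)^2$ gives $\int g\,d\nu=0$. Hence $\nu$ is concentrated on $\{x_1,\dots,x_q\}$.
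\end{proof}

This excludes the uniform, Gaussian and geometric distributions. The same argument in any cotangent category produces a morphism $w:\cR\to\cL\R$ that integrates the test functions $g$. On those functions, an integrator is therefore forced by correctness.

Call a functor $S$ on $\F$ \emph{fibred} if $|S(-)|\cong S_0|-|$ naturally, for some functor $S_0$ on $\Set$. Lemma~H.2 of \citet{SLV26} shows that particular constructions for non-discrete outputs fail to be fibred. For real-valued state, every construction satisfying two basic equations must fail. We write a semicolon for monadic sequencing.

\begin{theorem}\label{th:not-fibred}
Let $\A$ be any cotangent category, and let $S$ be a strong monad on $\Fam{\A}$. Suppose that $\kw{get}:1\to S\TR$, $\kw{put}:\TR\to S1$ and $\kw{run}:S\TR\to\TR$ satisfy
\[
\kw{put}(\theta);\kw{get}\ =\ \kw{put}(\theta);\kw{return}\,\theta,\qquad
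\kw{run}(\kw{put}(\theta);\kw{return}\,y)=y .
\]
Then $S$ is not fibred.
\end{theorem}

\begin{proof}
For any morphism $z:\TR\to\TR$, the monad laws and the two equations give an equality of morphisms
\[
\kw{run}\bigl(\kw{put}(\theta);(Sz\circ\kw{get})\bigr)=\kw{run}\bigl(\kw{put}(\theta);\kw{return}\,z(\theta)\bigr)=z(\theta).
\]
Thus $Sz\circ\kw{get}$ determines $z$. Being a morphism out of $1$, it is in turn determined by its underlying point. If $S$ were fibred, that point would depend only on $|z|$. But $x\mapsto(0,0)$ and $x\mapsto(0,\id)$ are distinct morphisms with the same underlying function.
\end{proof}

The first equation is the put--get law. The second is exactly correctness of CHAD for the program that writes $\theta$ and returns $y$. Both hold for the state monad $[\TR,-\times\TR]$, which is definable in our language.

\section{Related work}

The closest work is that of \citet{SLV26}. We take from it the treatment of expectation as an algebra, the use of a submonad of continuations, and the observation that discrete outputs support fibred lifts. Our distribution monad remains fibred because samples are inert, even when they range over a continuum. The view of distributions as functionals is classical; see \citet{Kock12} for a monadic account.

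The clauses for pure constructs, and the method of testing correctness on probes, come from \citet{VS22} and \citet{LV23}. For the dual spaces of Lemma~\ref{lem:integrators}, $\F$ is isomorphic to their forward-mode model $\mathsf{Fam}(\Vect)$. We use this duality to give a meaning to reverse-mode code, which also runs with finite cotangents as in Theorem~\ref{th:finite}.

ADEV \citep{ADEV} gives forward-mode unbiased derivative estimators for higher-order programs with continuous distributions, under a domination hypothesis. Our inert types follow its distinction between smooth and non-smooth uses of reals. It supports estimation strategies that we do not treat. \citet{Becker24} obtain reverse mode from ADEV by partial evaluation of first-order user programs. The score and pathwise terms in \eqref{eq:int} are those of \citet{Schulman15}. Our theorem concerns a compositional reverse transformation at higher order, including handlers and nonlinear nesting of expectations.

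\citet{SMC21} differentiate a higher-order integration primitive in forward mode, and \citet{Forre26} develops a semantic category for differentiating expectations. \citet{KOW23} use logical predicates to derive domination from polynomial primitives and finite moments. Part~3 of Theorem~\ref{th:main} adapts that idea to parameter-dependent densities, nested expectations and trees.

Handlers have been used to implement backpropagation \citep{VP23,Sanada26}. \citet{Ebresafe26} compile handlers away in a first-order core of JAX, after which existing differentiation tools apply. Here handlers belong to the higher-order program being differentiated, and \eqref{eq:fold} gives their reverse rule directly.

\end{document}
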